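# How Many Clean Examples One Mixup Example Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixup replaces training examples with weighted averages of examples. An average blurs its parents, but it also draws on more than one of them, so it is unclear whether a mixed example is more or less informative than a clean one. We answer this question for natural exponential families. With fixed weights, one mixed example is at least as good as one clean example in top-$m$ classification, in every $f$-divergence, and in one-parameter estimation. With arbitrary random weights, we find the exact worst-case gain in Fisher information, in Bregman divergence, and in Rényi divergence of order above one. For the usual $\mathrm{Beta}(\alpha,\alpha)$ weights, these three factors are $(2\alpha+1)/(\alpha+1)$, $1$ and $0$. The first is attained only by power semicircle laws and their multivariate versions, and in dimension $d$ it is attained if and only if $d\le 2\alpha+2$.

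## 1 Introduction

Mixup [17] is a widely used data augmentation method. It forms new examples

$$
\tilde x=\lambda_1x_1+\dots+\lambda_kx_k, \tag{1}
$$

where usually $k=2$ and $\lambda_1=1-\lambda_2\sim\mathrm{Beta}(\alpha,\alpha)$.

Kimura [7] proposed studying this operation through the geometry of an exponential family with cumulant function $\psi(\theta)$. That analysis replaces the second parent by its mean and posits an exponential form for the mixed density. It obtains the Hessian $\lambda_1^2\nabla\nabla\psi$, which is read as a smoothing of the Bregman divergence.

This matrix is the covariance of the simplified mixed point, and it does not measure how well values of $\theta$ can be told apart. For data $\mathcal N(\theta,1)$, the simplified point has law $\mathcal N(\theta,\lambda_1^2)$ and Fisher information $\lambda_1^{-2}$. This leads to the following question. *How many clean examples is the actual mixed example (1) guaranteed to be worth?*

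The answer depends on three numbers determined by the weights:

$$
\kappa=\frac1{\mathbb E\sum_i\lambda_i^2},\qquad
\lambda_*=\operatorname*{ess\,sup}\max_i\lambda_i,\qquad
N=\#\{i:\lambda_i=\lambda_*\}. \tag{2}
$$

The count $N$ is random in general. It is at least $1$ for fixed weights, and it is $0$ for Beta weights. Our results are as follows.

- A linear classifier that sees one mixed example is at least as accurate as the Bayes classifier that sees $N$ clean examples. With balanced classes it is always at least as accurate as the Bayes classifier that sees one (Theorem 1).
- In one dimension, every estimator based on $N$ clean examples is dominated by an estimator based on one mixed example. This holds even when no clean example can be simulated from the mixed one (Theorem 2 and Proposition 1).
- The Bregman divergence is multiplied by at least $1/\lambda_*$, and every Rényi divergence of order above one by at least $\mathbb EN$. Both factors are optimal for every law of the weights (Theorem 3).
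- The Fisher metric is multiplied by at least $\kappa$, which is optimal in every dimension. For Beta and symmetric Dirichlet weights, we determine all cases of equality (Theorems 4 and 5).

## 2 Related Works

### 2.1 Theory of Mixup

Most analyses concern training with the mixup loss. They describe the regularizer it induces [2], its effect on robustness and Rademacher complexity [7, 18], or its minimizers [4]. We study the mixed example itself as a statistical experiment in the sense of Blackwell [1], using the exponential family model of [7].

### 2.2 Weighted Averages

Proschan [14] proved that weighted averages are more concentrated than single observations when the density is symmetric and log-concave. Kochar and Xu [9] compared weighted sums of gamma variables in the star order, which for scale families is the information order of Lehmann [11]. Theorem 2 compares a weighted average with clean observations in every natural exponential family on the line, with no condition on the shape of the density. Fisher information inequalities for weighted sums in location models appear in [5].

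The quantities $1/\sum_i\lambda_i^2$ and $1/\max_i\lambda_i$ are familiar measures of effective sample size [8, 13]. Our lower bounds involving $\kappa$ and $1/\lambda_*$ use standard Cramér–Rao and Chernoff arguments. Our contribution there is their optimality and, for $\kappa$, the equality case.

Von Beringe and Whitmeyer [16] show that information cannot harm a decision maker whose belief lies on the segment between the prior and the Bayes posterior. Lemma 1 is in the same spirit. It treats likelihoods raised to different powers, for which the belief generally leaves that segment.

The laws in Theorem 5 are known to behave simply under Dirichlet averaging, by work of Le Caër [10] and of Letac and Piccioni [12]. We use the transform identity of [3], as [12] does. To our knowledge, their characterization as the laws that gain the least Fisher information is new.

## 3 Notations and Preliminaries

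**Definition 1 (Natural exponential family).** Let $\mu$ be a measure on $\mathbb R^d$ that is not concentrated on an affine hyperplane. Put $\psi(\theta)=\log\int e^{\theta\cdot x}\mu(dx)$, and assume that the interior $\Theta$ of $\{\psi<\infty\}$ is nonempty. For $\theta\in\Theta$, let

$$
P_\theta(dx)=e^{\ell_\theta(x)}\mu(dx),\qquad \ell_\theta(x)=\theta\cdot x-\psi(\theta).
$$

The Fisher information of this family is $\nabla\nabla\psi(\theta)=\operatorname{Cov}_\theta(x)$.

**Definition 2 (Mixed family).** Let $k\ge2$, and let $\lambda=(\lambda_1,\dots,\lambda_k)$ be a random vector with positive entries and sum $1$. Its law is known and does not depend on $\theta$. Let $x_1,\dots,x_k$ be i.i.d. with law $P_\theta$ and independent of $\lambda$. We write $Q_\theta$ for the law of $\tilde x$ in (1).

Only $\tilde x$ is observed, so the realized weights are hidden. We put $s=\sum_ix_i$ and $r_i=\lambda_i/\lambda_*\le1$. Since $\ell_\theta$ is affine,

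$$
\ell_\theta(\tilde x)/\lambda_*=\sum_i r_i\,\ell_\theta(x_i). \tag{3}
$$

Let $\rho$ be the sum of the laws of $\lambda_1,\dots,\lambda_k$. It has total mass $k$, the top of its support is $\lambda_*$, and

$$
\int a\,\rho(da)=1,\qquad\int a^2\rho(da)=1/\kappa,\qquad\rho(\{\lambda_*\})=\mathbb EN.
$$

The likelihood ratio and the score of a statistic are the conditional expectations of those of the full data (see [15]). Hence the $Q_\theta$ are mutually absolutely continuous, and their likelihood ratios and Fisher information $\tilde G$ are

$$
\frac{dQ_\theta}{dQ_{\theta'}}(\tilde x)=e^{-k(\psi(\theta)-\psi(\theta'))}\,\mathbb E_{\theta'}\big[e^{(\theta-\theta')\cdot s}\,\big|\,\tilde x\big],\qquad
\tilde G(\theta)=\operatorname{Cov}_\theta\big(\mathbb E_\theta[s\mid\tilde x]\big). \tag{4}
$$

**Definition 3 (Rényi divergence).** For $\gamma>0$ with $\gamma\ne1$, and laws with densities $p,p'$, let

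$$
D_\gamma(P\|P')=\frac1{\gamma-1}\log\int p^\gamma p'^{\,1-\gamma}.
$$

Let $D_1$ be the Kullback–Leibler divergence. Thus $D_1(P_\theta\|P_{\theta'})$ is the Bregman divergence $\psi(\theta')-\psi(\theta)-\nabla\psi(\theta)\cdot(\theta'-\theta)$.

Our main tool needs no exponential structure. Consider $M$ classes, where the observations have law $\mathbb P_j$ in class $j$, and fix $1\le m\le M$. For $v\in\mathbb R^M$, let $\operatorname{top}(v)$ be the set of indices of the $m$ largest coordinates, with ties resolved in favor of smaller indices. Put

$$
F(v)=\sum_{j\in\operatorname{top}(v)}e^{v_j}=\max_{|A|=m}\sum_{j\in A}e^{v_j}.
$$

**Definition 4 (Safe score).** A statistic $R$ with values in $\mathbb R^M$ is *safe* if

$$
\sum_je^{v_j}\,\mathbb P_j\big(j\in\operatorname{top}(v+R)\big)\ge F(v)\qquad\text{for all }v\in\mathbb R^M .
$$

In words, adding $R$ to a log-prior never lowers top-$m$ accuracy. The zero score is safe.

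**Lemma 1.** *Let $R$ be safe.*

*(a) For $0<r\le1$, the score $rR$ is safe.*

*(b) Suppose that in each class $j$, an observation $y$ is independent of $R$ and has positive density $e^{L_j(y)}$ with respect to a measure $\nu$. Then for all $v$,*

$$
\sum_je^{v_j}\,\mathbb P_j\big(j\in\operatorname{top}(v+L(y)+R)\big)\ \ge\ \int F(v+L(y))\,\nu(dy)\ \ge\ F(v).
$$

*In particular, $L(y)+R$ is safe.*

*Proof.* (a) Adding a constant to all coordinates of $v$ multiplies both sides of the required inequality by the same factor. We may therefore assume that the $m$-th largest coordinate of $v$ is $0$. Let $A=\operatorname{top}(v)=\operatorname{top}(v/r)$ and

$$
\Delta_j=\mathbb P_j\big(j\in\operatorname{top}(v+rR)\big)-\mathbf 1_{j\in A}.
$$

Since $\operatorname{top}(v+rR)=\operatorname{top}(v/r+R)$, safety of $R$ at the vector $v/r$ gives $\sum_je^{v_j/r}\Delta_j\ge0$.

For $j\in A$ we have $v_j\ge0$ and $\Delta_j\le0$. For $j\notin A$ we have $v_j\le0$ and $\Delta_j\ge0$. In both cases $e^{v_j}\Delta_j\ge e^{v_j/r}\Delta_j$. Hence $\sum_je^{v_j}\Delta_j\ge0$, which is the claim.

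(b) By independence, the left side equals

$$
\int\sum_je^{v_j+L_j(y)}\,\mathbb P_j\big(j\in\operatorname{top}(v+L(y)+R)\big)\,\nu(dy),
$$

where the probability is now over $R$ alone. Safety at $v+L(y)$ gives the first inequality. For the second, integrate the bound $F(v+L(y))\ge\sum_{j\in\operatorname{top}(v)}e^{v_j+L_j(y)}$. ∎

Two of our extremal examples use data that are usually zero.

**Lemma 2.** *Let $\nu$ be a measure on $\mathbb R^d\setminus\{0\}$ with bounded support and finite mass $|\nu|$. Let $\mu=(1-\varepsilon|\nu|)\delta_0+\varepsilon\nu$, and let $J$ be the number of nonzero parents $x_i$. Under $\theta=0$, we have $\mathbb P(J\ge2)=O(\varepsilon^2)$. The law of $(s,\tilde x)$ restricted to $\{J=1\}$ is the image of*

$$
\varepsilon(1-\varepsilon|\nu|)^{k-1}\rho(da)\,\nu(dx)
$$

*under $(a,x)\mapsto(x,ax)$.*

*Proof.* Here $P_0=\mu$, so $J$ is binomial with success probability $\varepsilon|\nu|$. For the second claim, sum over the index of the nonzero parent. ∎

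## 4 Accuracy of Linear Classifiers with Mixup

In this section, class $j$ has parameter $\theta_j$ and prior probability $\pi_j>0$, and all parents come from the same unknown class. Let $\mathrm{Acc}_m(n)$ be the Bayes top-$m$ accuracy based on $n$ clean examples from that class:

$$
\mathrm{Acc}_m(n)=\int F\Big(\log\pi+\sum_{i\le n}\ell(x_i)\Big)\,d\mu^{\otimes n},\qquad \ell=(\ell_{\theta_1},\dots,\ell_{\theta_M}).
$$

We compare it with the linear classifier whose scores are

$$
h_j(\tilde x)=\log\pi_j+\frac{\theta_j\cdot\tilde x-\psi(\theta_j)}{\lambda_*}.
$$

**Theorem 1.** *The following hold for every natural exponential family, every law of the weights, and all $M$, $m$ and $\theta_1,\dots,\theta_M$.*

*(a) For every prior, the top-$m$ accuracy of $h$ is at least $\mathbb E\,\mathrm{Acc}_m(N)$.*

*(b) For the uniform prior, it is also at least $\mathrm{Acc}_m(1)$.*

*Proof.* We first show that $\sum_{i\le n}t_i\,\ell(x_i)$ is safe for any constants $t_i\in(0,1]$. The case $n=0$ is the zero score. For $n\ge1$, order the constants so that $t_1$ is largest, and write

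$$
\sum_{i\le n}t_i\,\ell(x_i)=t_1\Big(\ell(x_1)+\sum_{2\le i\le n}\frac{t_i}{t_1}\,\ell(x_i)\Big).
$$

The inner sum is safe by induction. The bracket is safe by Lemma 1(b), and the whole expression is safe by Lemma 1(a).

Now condition on $\lambda$. By (3),

$$
h(\tilde x)=\log\pi+\sum_{i:\,r_i=1}\ell(x_i)+R,\qquad R=\sum_{i:\,r_i<1}r_i\,\ell(x_i).
$$

The score $R$ is safe, and within each class it is independent of the $N$ parents with $r_i=1$. Lemma 1(b), applied to those parents, bounds the conditional accuracy below by $\mathrm{Acc}_m(N)$. Averaging over $\lambda$ proves (a).

For the uniform prior, $\operatorname{top}(h)$ is unchanged if $\lambda_*$ is replaced by any positive number. After conditioning on $\lambda$, replace it by $\max_i\lambda_i$. At least one parent then has coefficient $1$, and the same argument proves (b). ∎

Let $P^N_\theta$ be the law of the *clean experiment* $(N,x_1,\dots,x_N)$. For a convex function $f$ with $f(1)=0$, the $f$-divergence is $D_f(P\|P')=\int f(dP/dP')\,dP'$.

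**Corollary 1.** *Every $f$-divergence satisfies $D_f(Q_\theta\|Q_{\theta'})\ge D_f(P_\theta^N\|P_{\theta'}^N)$. In particular, mixup with fixed weights never decreases any $f$-divergence.*

*Proof.* Take $M=2$, $m=1$, and a prior proportional to $(1,t)$. For an experiment with densities $p,p'$, the Bayes accuracy is $\big(t+\int(p-tp')_+\big)/(1+t)$. Theorem 1(a) therefore gives

$$
\mathbb E_{\theta'}\Big(\frac{dQ_\theta}{dQ_{\theta'}}-t\Big)_+\ \ge\ \mathbb E_{\theta'}\Big(\frac{dP^N_\theta}{dP^N_{\theta'}}-t\Big)_+\qquad\text{for all }t>0.
$$

Both likelihood ratios have mean one, so this is the standard criterion for the convex order. ∎

## 5 Parameter Estimation with Mixup

Let $d=1$. Estimators may be randomized, and they take values in the closure of the interval $\Theta$ in $[-\infty,\infty]$.

**Theorem 2.** *For every estimator $\hat\theta$ based on the clean experiment, there is an estimator $\tilde\theta$ based on $\tilde x$ such that, for all $\theta,t\in\Theta$,*

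$$
\begin{aligned}
\mathbb P_\theta(\tilde\theta>t)&\le\mathbb P_\theta(\hat\theta>t)&&\text{if }t>\theta,\\
\mathbb P_\theta(\tilde\theta<t)&\le\mathbb P_\theta(\hat\theta<t)&&\text{if }t<\theta.
\end{aligned}
$$

*Consequently, $\tilde\theta$ has no larger risk than $\hat\theta$ at any $\theta$, for every loss that vanishes at $\theta$ and is nondecreasing as the estimate moves away from $\theta$ on either side.*

*Proof.* We first compare tests. We then assemble the tests into an estimator, following the method of Karlin and Rubin [6] and Lehmann [11].

Let $\theta>\theta'$, and apply Theorem 1(a) to these two classes with prior proportional to $(1,c)$. The classifier chooses $\theta$ on $\{\tilde x>z\}$ or on $\{\tilde x\ge z\}$, according to how the classes are numbered. Every $z\in\mathbb R$ arises from some $c>0$. Averaging the two versions, we see that each randomized threshold test $\phi$ at $z$ satisfies

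$$
\mathbb E_\theta\phi-\mathbb E_\theta\chi\ \ge\ c\,(\mathbb E_{\theta'}\phi-\mathbb E_{\theta'}\chi)
$$

for every test $\chi$ in the clean experiment. It follows that

$$
\mathbb E_t\phi=\mathbb E_t\chi\quad\Longrightarrow\quad
\begin{cases}\mathbb E_\theta\phi\ge\mathbb E_\theta\chi&\text{for }\theta>t,\\ \mathbb E_\theta\phi\le\mathbb E_\theta\chi&\text{for }\theta<t.\end{cases} \tag{5}
$$

By mutual absolute continuity, (5) also holds for $\phi\equiv0$ and $\phi\equiv1$.

Let $H$ be the distribution function of one fixed $Q_{\theta_0}$. With an independent uniform variable $V$, set

$$
U=(1-V)H(\tilde x-)+V H(\tilde x).
$$

This variable is uniform under $\theta_0$. Hence its distribution function under every $\theta$ is continuous and strictly increasing on $[0,1]$. Each event $\{U>u\}$ is almost surely a randomized threshold test or a constant test.

For $t\in\Theta$, define $u(t)\in[0,1]$ by $\mathbb P_t(U>u(t))=\mathbb P_t(\hat\theta>t)$. For $t'<t$, (5) gives

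$$
\mathbb P_{t'}(U>u(t))\le\mathbb P_{t'}(\hat\theta>t)\le\mathbb P_{t'}(\hat\theta>t')=\mathbb P_{t'}(U>u(t')).
$$

Thus $u$ is nondecreasing. Put $\tilde\theta=\sup\{t\in\Theta:U>u(t)\}$, with $\sup\emptyset=\inf\Theta$. Then

$$
\{\tilde\theta>t\}\subseteq\{U>u(t)\}\subseteq\{\tilde\theta\ge t\}.
$$

For $t>\theta$, the first inclusion and (5) give the first claim. For $t<\theta$, the second inclusion and (5) give $\mathbb P_\theta(\tilde\theta<t)\le\mathbb P_\theta(\hat\theta\le t)$. Applying this along a sequence that increases strictly to $t$ gives the second claim. The statement about risk follows by integrating over the level sets of the loss. ∎

With fixed weights, one might hope to explain these results by simulating a clean example from $\tilde x$. This is impossible in general.

**Proposition 1.** *Let $\mu$ be counting measure on $A=\{0,1,4,6\}$, and let $\lambda=(2/3,1/3)$. No Markov kernel maps $Q_\theta$ to $P_\theta$ for all $\theta$.*

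*Proof.* Such a kernel $T$ would satisfy, for each $y\in A$ and all $\theta$,

$$
\sum_{x,x'\in A}e^{\theta(x+x')}\,T\Big(y\,\Big|\,\frac{2x+x'}3\Big)=\sum_{u\in A}e^{\theta(y+u)}.
$$

Comparing coefficients shows that a term on the left can be positive only if $x+x'-y\in A$. The value $\tilde x=2$ arises from $(x,x')=(0,6)$, which forces $y\in\{0,6\}$. It also arises from $(1,4)$, which forces $y\in\{1,4\}$. So no output is possible at $\tilde x=2$. ∎

## 6 Bregman and Rényi Divergences with Mixup

For a given law of the weights, define

$$
n_\gamma=\inf\frac{D_\gamma(Q_\theta\|Q_{\theta'})}{D_\gamma(P_\theta\|P_{\theta'})}.
$$

The infimum is over all natural exponential families and all pairs for which the denominator is positive and finite. Since $D_\gamma$ is additive over independent examples, $n_\gamma$ is the number of clean examples that a mixed example is guaranteed to be worth.

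**Theorem 3.** *For every law of the weights:*

*(a) $n_1=1/\lambda_*$.*

*(b) For $0<\gamma<1$, we have $n_\gamma\ge1/\lambda_*$, with equality if $\lambda_*>1/2$ or $k=2$.*

*(c) For every $\gamma>1$, we have $n_\gamma=\mathbb EN$.*

*Proof.* **Lower bounds.** Put $L=\ell_\theta-\ell_{\theta'}$ and $W=L(\tilde x)/\lambda_*=\sum_ir_iL(x_i)$. Condition on $\lambda$, and use independence and the concavity of $y\mapsto y^{r_i}$. Since $\sum_ir_i=1/\lambda_*$, we obtain, under either parameter and for every real $t$,

$$
\mathbb Ee^{tW}\le\big(\mathbb Ee^{tL(x_1)}\big)^{1/\lambda_*}. \tag{6}
$$

In particular $\mathbb E_{\theta'}e^W\le1$. The Donsker–Varadhan inequality then gives

$$
D_1(Q_\theta\|Q_{\theta'})\ge\mathbb E_\theta W-\log\mathbb E_{\theta'}e^W\ge D_1(P_\theta\|P_{\theta'})/\lambda_*.
$$

For $\gamma\neq1$, let $B=\int p_\theta^\gamma p_{\theta'}^{1-\gamma}=\mathbb E_{\theta'}e^{\gamma L(x_1)}=\mathbb E_\theta e^{-(1-\gamma)L(x_1)}$. If $\gamma<1$, Hölder's inequality and (6) give

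$$
\int q_\theta^\gamma q_{\theta'}^{1-\gamma}\le\big(\mathbb E_\theta e^{-(1-\gamma)W}\big)^\gamma\big(\mathbb E_{\theta'}e^{\gamma W}\big)^{1-\gamma}\le B^{1/\lambda_*}.
$$

If $\gamma>1$, Corollary 1 and Jensen's inequality give

$$
\int q_\theta^\gamma q_{\theta'}^{1-\gamma}\ge\mathbb E[B^N]\ge B^{\mathbb EN}.
$$

Taking logarithms and dividing by $\gamma-1$ proves the lower bounds in (b) and (c).

**Optimality in (a) and (b).** Let $\mu$ be Lebesgue measure on $(0,T)$, where $T\in\{1,\infty\}$. Fix $0<b<\lambda_*$ and an index $i$ with $c=\mathbb P(\lambda_i\ge b)>0$. We claim that for $t>0$, the density of $Q_{-t}$ satisfies

$$
q_{-t}(z)\ge c\,t\,e^{-tz/b}(1-e^{-tz})^{k-1},\qquad0<z<bT. \tag{7}
$$

Consider the event that $\lambda_i\ge b$ and $x_j\le z$ for all $j\ne i$. It has probability at least $c(1-e^{-tz})^{k-1}$. On this event, $\tilde x=z$ corresponds to a value of $x_i$ in $(0,z/b]$. So the conditional density of $\tilde x$ at $z$ is at least $te^{-tz/b}$, which proves (7).

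For (a), take $T=\infty$, $\theta=-1/K$ and $\theta'=-1$, with $K\ge k$. The clean divergence is $K-1-\log K$. Some weight is always at least $1/k$, so $q_\theta\le k/K\le1$. Using this bound, (7) and $\mathbb E_\theta\tilde x=K$, we get

$$
D_1(Q_\theta\|Q_{\theta'})\le-\mathbb E_\theta\log q_{\theta'}(\tilde x)\le\frac Kb-\log c+(k-1)\int_0^\infty\log\frac1{1-e^{-z}}\,dz .
$$

The integral is finite. Letting $K\to\infty$ and then $b\uparrow\lambda_*$ proves (a).

For (b), suppose first that $\lambda_*>1/2$. Take $b>1/2$, $T=1$, $\theta=(1-\gamma)K$ and $\theta'=-\gamma K$. Direct calculation shows that $B$ is of order $Ke^{-\gamma(1-\gamma)K}$ as $K\to\infty$. By (7) and the symmetry $q_t(z)=q_{-t}(1-z)$, there is a constant $c'>0$ such that for $K\ge1$,

$$
q_\theta(z)^\gamma q_{\theta'}(z)^{1-\gamma}\ge c'Ke^{-\gamma(1-\gamma)K/b},\qquad 1-b<z<b.
$$

Hence $n_\gamma\le1/b$, and we let $b\uparrow\lambda_*$. In the remaining case $k=2$ and $\lambda_*=1/2$, the statistic $\tilde x=s/2$ is sufficient, so $n_\gamma=2$.

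**Optimality in (c).** Use Lemma 2 with $\nu(dx)=e^{-\gamma x}dx$ on $(0,K]$, and take $\theta=1$, $\theta'=0$. For fixed $K$, as $\varepsilon\to0$,

$$
(\gamma-1)D_\gamma(P_1\|P_0)=\psi(\gamma)-\gamma\psi(1)=\varepsilon(K-c_K)+O(\varepsilon^2),
$$

where $c_K=|\nu|+\gamma\int(e^x-1)\,d\nu$ is bounded in $K$.

For the mixed family, use (4), the inequality $\psi(1)\ge0$, conditional Jensen and Lemma 2:

$$
e^{(\gamma-1)D_\gamma(Q_1\|Q_0)}\le\mathbb E_0\big[\mathbb E_0[e^s\mid\tilde x,J]^\gamma\big]\le1+\varepsilon\int_0^{\lambda_*K}g_1^\gamma g_0^{1-\gamma}\,dz+O(\varepsilon^2).
$$

Here, with $\tau(da)=\rho(da)/a$,

$$
g_t(z)=\int_{[z/K,1]}e^{-(\gamma-t)z/a}\,\tau(da),\qquad t=0,1.
$$

Let $\varepsilon\to0$, substitute $z=Ku$, and let $K\to\infty$. This gives

$$
n_\gamma\le\limsup_{K\to\infty}\int_0^{\lambda_*}\big(g_1^\gamma g_0^{1-\gamma}\big)(Ku)\,du. \tag{8}
$$

For $u\le b<\lambda_*$, Hölder's inequality gives

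$$
\Big(\int_{[b,1]}e^{-(\gamma-1)Ku/a}\,\tau(da)\Big)^\gamma\le\tau([b,1])\;g_0(Ku)^{\gamma-1}. \tag{9}
$$

Taking $b=u$ bounds the integrand of (8) by $\tau([u,1])$, whose integral over $u$ is $k$.

Now fix $u<b<\lambda_*$. The measure $\tau$ gives positive mass to $[b',1]$ for some $b'>b$. So as $K\to\infty$, the contribution of $[u,b)$ to $g_1(Ku)$ is negligible compared with that of $[b,1]$. By (9), the upper limit of the integrand of (8) is at most $\tau([b,1])$. This tends to $\mathbb EN/\lambda_*$ as $b\uparrow\lambda_*$. The reverse Fatou lemma now gives $n_\gamma\le\mathbb EN$. ∎

Part (c) shows that the count in Theorem 1(a) is optimal in expectation. Suppose that the Bayes accuracy from $\tilde x$ were always at least $\mathbb E\,\mathrm{Acc}_1(N')$ for another count $N'$. The proof of the lower bound would then give $n_2\ge\mathbb EN'$, and hence $\mathbb EN'\le\mathbb EN$.

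## 7 Geometric Perspective of Mixup: Expansion of the Fisher Metric

**Theorem 4.** *For every law of the weights, every natural exponential family and every $\theta$,*

$$
\kappa\,\nabla\nabla\psi(\theta)\ \preceq\ \tilde G(\theta)\ \preceq\ k\,\nabla\nabla\psi(\theta).
$$

*In no dimension can $\kappa$ be replaced by a larger constant.*

*Proof.* Write $\Sigma=\nabla\nabla\psi(\theta)$. The upper bound follows from (4) and $\operatorname{Cov}(s)=k\Sigma$.

We have $\operatorname{Cov}(\tilde x)=\Sigma/\kappa$ and $\operatorname{Cov}(s,\tilde x)=\Sigma$. Thus $s-\kappa\tilde x$ is uncorrelated with $\tilde x$, and so is its conditional expectation given $\tilde x$. By (4),

$$
\tilde G(\theta)=\kappa\Sigma+\operatorname{Cov}\big(\mathbb E[s-\kappa\tilde x\mid\tilde x]\big), \tag{10}
$$

which gives the lower bound.

For optimality, use Lemma 2 with the orthogonally invariant measure $\nu$ whose radial part is $r^{-3}dr$ on $[1/K,1]$. At $\theta=0$, both $\Sigma$ and $\tilde G$ are multiples of the identity, and $\operatorname{tr}\Sigma=\varepsilon\log K$.

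With $u=ar$, the measure $\rho(da)\,r^{-3}dr$ becomes $a^2u^{-3}\mathbf 1_{u\le a\le Ku}\,\rho(da)\,du$. Put $I_j(u)=\int_{[u,Ku]}a^j\rho(da)$. Given $\tilde x$ and $J=1$, the conditional mean of $s$ has norm $uI_1(u)/I_2(u)$, where $u=\|\tilde x\|$. Therefore

$$
\operatorname{tr}\tilde G(0)\le\mathbb E\big\|\mathbb E[s\mid\tilde x,J]\big\|^2\le\varepsilon\int_0^1\frac{I_1(u)^2}{I_2(u)}\frac{du}u+O(\varepsilon^2),
$$

with the convention $0/0=0$. Substituting $u=K^{-t}$ gives

$$
\limsup_{\varepsilon\to0}\frac{\operatorname{tr}\tilde G(0)}{\operatorname{tr}\Sigma}\le\int_0^\infty\frac{I_1(K^{-t})^2}{I_2(K^{-t})}\,dt .
$$

By the Cauchy–Schwarz inequality, the integrand is at most $I_0(K^{-t})\le k$. For $0<t<1$, it tends to $\kappa$ as $K\to\infty$. The integral over $t>1$ is at most

$$
\int_1^\infty I_0(K^{-t})\,dt=\int\min\Big\{1,\frac{\log(1/a)}{\log K}\Big\}\rho(da),
$$

which tends to $0$. So the ratio comes arbitrarily close to $\kappa$. ∎

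We next ask when the lower bound is attained. For $d<2\alpha+2$, let $\sigma_{\alpha,d}$ be the law on the unit ball of $\mathbb R^d$ with density proportional to

$$
(1-\|x\|^2)^{\alpha-d/2}.
$$

For $d=2\alpha+2$, let it be the uniform law on the unit sphere. In both cases, the projection onto any unit vector has the *power semicircle law* $\sigma_\alpha=\sigma_{\alpha,1}$. This law has density proportional to $(1-x^2)^{\alpha-1/2}$ and variance $1/(2\alpha+2)$.

**Theorem 5.** *Let $\lambda\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$, so that $\kappa=(k\alpha+1)/(\alpha+1)$. Then $\tilde G(\theta)=\kappa\nabla\nabla\psi(\theta)$ if and only if $d\le2\alpha+2$ and $P_\theta$ is an invertible affine image of $\sigma_{\alpha,d}$.*

*Proof.* Translate the data so that $P_\theta$ has mean zero. By (10), equality is equivalent to

$$
\mathbb E[s\mid\tilde x]=\kappa\tilde x. \tag{11}
$$

This condition is invariant under invertible linear maps.

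**Step 1: the law $\sigma_\alpha$ satisfies (11).** Put $w_t(x)=1-2tx+t^2$ for $|t|<1$. The Gegenbauer polynomials are defined by $w_t(x)^{-\beta}=\sum_nC_n^\beta(x)t^n$. For $\beta>0$, the polynomial $C^\beta_n$ has degree $n$, and these polynomials are orthogonal for $\sigma_\beta$. Since $C_0^\beta=1$ and $C_1^\beta=2\beta x$,

$$
\int w_t^{-\beta}\,d\sigma_\beta=1,\qquad\int x\,w_t^{-\beta}\,d\sigma_\beta=\frac{\beta t}{\beta+1}. \tag{12}
$$

For constants $y_i>0$, Dirichlet weights satisfy $\mathbb E(\sum_i\lambda_iy_i)^{-k\alpha}=\prod_iy_i^{-\alpha}$; see [3] or [12, Eq. (4)]. We apply this conditionally on the parents, with $y_i=w_t(x_i)$. Since $w_t$ is affine, (12) yields

$$
\mathbb E\,w_t(\tilde x)^{-k\alpha}=1,\qquad\mathbb E\big[s\,w_t(\tilde x)^{-k\alpha}\big]=\frac{k\alpha t}{\alpha+1}.
$$

The first identity says that $\mathbb EC_n^{k\alpha}(\tilde x)=0$ for all $n\ge1$, so $\tilde x\sim\sigma_{k\alpha}$. The second identity, together with (12) for $\beta=k\alpha$, gives

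$$
\mathbb E\big[(s-\kappa\tilde x)\,w_t(\tilde x)^{-k\alpha}\big]=\frac{k\alpha t}{\alpha+1}-\kappa\,\frac{k\alpha t}{k\alpha+1}=0.
$$

Thus $s-\kappa\tilde x$ is orthogonal to every polynomial in the bounded variable $\tilde x$, which proves (11).

**Step 2: uniqueness on the line.** Suppose that a centered law on $\mathbb R$ with all moments finite satisfies (11). Then $\mathbb E[(s-\kappa\tilde x)\tilde x^{n-1}]=0$ for all $n$. Put $\rho_n=\int a^n\rho(da)$. Expanding this identity expresses

$$
(\rho_{n-1}-\kappa\rho_n)\,\mathbb Ex_1^n
$$

as a polynomial in lower moments, with coefficients that depend only on the law of the weights. For $n\ge3$,

$$
\frac{\rho_{n-1}}{\rho_n}=\frac{k\alpha+n-1}{\alpha+n-1}<\kappa .
$$

So the variance determines all moments. By Step 1, they are the moments of a dilation of $\sigma_\alpha$. A compactly supported law is determined by its moments, so the two laws agree.

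**Step 3: necessity in $\mathbb R^d$.** Assume (11), and normalize the covariance to be the identity divided by $2\alpha+2$. For a unit vector $u$, the tower property shows that the projected data $u\cdot x_i$ satisfy (11). They have all moments because $\theta\in\Theta$. By Step 2, $u\cdot x_1\sim\sigma_\alpha$.

Using a countable dense set of directions, we get $\|x_1\|\le1$ almost surely. Hence

$$
\frac d{2\alpha+2}=\mathbb E\|x_1\|^2\le1 .
$$

Thus $\sigma_{\alpha,d}$ is defined, and it is the law of $x_1$ by the Cramér–Wold theorem.

**Step 4: sufficiency in $\mathbb R^d$.** Let $x_i\sim\sigma_{\alpha,d}$, and put $\Phi(u)=\mathbb E[(s-\kappa\tilde x)e^{u\cdot\tilde x}]$. This vector is fixed by every orthogonal map that fixes $u$, so it is a multiple of $u$. Step 1, applied to the projections onto $u$, gives $u\cdot\Phi(u)=0$. Hence $\Phi\equiv0$, and uniqueness of Laplace transforms gives (11). ∎

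For two parents and a uniform weight, the extremal laws are Wigner's semicircle law for $d=1$, the uniform law on a disk for $d=2$, the law with density proportional to $(1-\|x\|^2)^{-1/2}$ for $d=3$, and the uniform law on a sphere for $d=4$. For $d\ge5$, the constant $3/2$ is approached but never attained.

Theorem 5 also shows that with Beta or symmetric Dirichlet weights, the mixed family is never a natural exponential family in any parametrization. If it were, its score would be affine in $\tilde x$, and (10) would give equality at every $\theta$. But an extremal law is determined by its support, and all the $P_\theta$ have the same support.

## 8 The Optimal Parameters of Mixup

Table 1 evaluates Theorems 3 and 4 for two parents.

**Table 1.** The number of clean examples that one mixed example is guaranteed to be worth. Every entry is optimal.

| Law of $\lambda_1$ | Fisher metric | Bregman, and Rényi with $\gamma<1$ | Rényi with $\gamma>1$ |
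|---|---|---|---|
| Fixed at $1/2$ | $2$ | $2$ | $2$ |
| Fixed at $b\in(1/2,1)$ | $\dfrac1{b^2+(1-b)^2}$ | $1/b$ | $1$ |
| Uniform on $[1-b,b]$, $b>1/2$ | $\dfrac6{3+(2b-1)^2}$ | $1/b$ | $0$ |
| $\mathrm{Beta}(\alpha,\alpha)$ | $\dfrac{2\alpha+1}{\alpha+1}$ | $1$ | $0$ |

Increasing $\alpha$ improves only the Fisher guarantee. A uniform gain in Bregman divergence requires weights that stay away from $0$ and $1$.

Moreover, two-parent mixup never decreases any $f$-divergence if and only if $\max(\lambda_1,\lambda_2)$ is almost surely constant. Sufficiency is Corollary 1. If the maximum is not constant, then $\lambda_*>1/2$ and $\mathbb EN<1$, so by Theorem 3(c) the $\chi^2$-divergence can decrease.

## 9 Conclusion and Discussion

In a natural exponential family, a mixed example is worth $\kappa$ clean examples in Fisher information, $1/\lambda_*$ in Bregman divergence, and $\mathbb EN$ in Rényi divergence of order above one, each in the worst case. With fixed weights, it is also at least as good as a clean example for top-$m$ classification and for one-parameter estimation.

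These comparisons are made per example. A mixed example uses $k$ parents and never carries more information than they do together. We have also assumed that the parents share one parameter and that mixing acts on the sufficient statistic. The results therefore do not by themselves bound the test error of a network trained with mixup.

We have not determined $n_\gamma$ when $\gamma<1$, $k\ge3$ and $\lambda_*\le1/2$, where Theorem 3 gives only a lower bound. We also do not know whether Theorem 2 has an analogue for vector parameters.
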